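# Competitive Kernel Density Classification via Bounding-Box Certificates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Threshold-based pruning classifies a query by opening nodes of a spatial index until their counts and bounding boxes prove that a Gaussian kernel density lies above or below a threshold. We ask how far this search is from the smallest such proof. In fixed dimension $d\ge2$, for inputs with polynomially bounded spread and inverse margin, we determine the answer up to logarithmic factors. Against proofs that may group the data freely, the best ratio any fixed tree can guarantee is $\tilde\Theta(n^{1-1/d})$. The tKDC algorithm of Gan and Bailis attains it with median splits, while their trimmed splits raise the planar exponent from $1/2$ to about $0.868$. The polynomial loss can be avoided. With randomly oriented axes and midpoint splits of the widest side, the same traversal is, with any fixed probability below one, within a factor $O(\log n)$ of the smallest proof plus a polylogarithmic term. No traversal of that tree improves the factor. Finally, for queries below the threshold, tKDC's traversal order is itself suboptimal. We give an order that, in every dimension and on every tree of logarithmic height, opens $\tilde O(\sqrt{dnk})$ nodes whenever the tree contains a proof of size $k$.

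## 1. INTRODUCTION

Outlier detection and contour plotting often need only one bit about a kernel density estimate: whether it exceeds a threshold. Gan and Bailis [14] exploit this in their algorithm tKDC. It maintains upper and lower bounds from the nodes of a k-d tree, repeatedly opens the node whose bounds differ most, and stops once the threshold falls outside the bounds.

The nodes held at that moment form a *certificate* of the answer. A slow query therefore has two possible explanations: every certificate is large, or a small one exists and the search missed it. An average running time cannot separate these cases, and they call for different remedies.

The second case does occur. We construct planar datasets on which the query's density is about twice the threshold and tKDC's own tree contains a certificate with $O(\log n)$ nodes, yet every traversal opens $\Omega(n^{0.86})$ nodes in expectation.

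In this paper, we compare threshold-based pruning with the smallest certificate on each individual input. Our results rest on two observations.

First, a certificate needs only one of its two bounds to be accurate, while the priority queue works on both. An accurate bound, however, places most of the relevant data near a few box corners. Unless the data are aligned with the axes through the query, those corners solve a weighted $k$-median problem. A tree with well-shaped cells can refine both bounds around them at logarithmic cost.

Second, the two answers are not symmetric. A tight box always has a data point on its farthest face, but it need not have one near the query. Following the farthest face down to a leaf guarantees progress on the upper bound, which is the bound that certifies outliers.

Our contributions are as follows. Except where noted, they assume fixed dimension and polynomially bounded spread and inverse margin.

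- The competitive exponent of tKDC for every positive amount of trimming, and the best exponent possible for a fixed tree (Theorem 1).
- An $O(\log n)$ ratio against all bounding-box certificates, up to an additive polylogarithmic term. It is obtained either with random axes (Theorem 2) or with splits chosen at query time (Theorem 3).
- A probing traversal that is optimal up to logarithms on tKDC's trees. For low-density queries it has a square-root guarantee in every dimension, with no assumption on margin or spread (Theorem 4).

Section 2 defines the model. Section 3 states the results and proves the upper bounds, and Section 4 proves the lower bounds. Section 5 discusses related work and Section 6 concludes.

## 2. BACKGROUND AND TASK STATEMENT

### 2.1 Certificates

Let $X\subset\mathbb R^d$ consist of $n$ distinct points and let $q$ be a query. We rescale the axes by the bandwidth and drop normalizing constants, so that

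$$s_i(x)=\tfrac12(x_i-q_i)^2,\qquad K(x)=e^{-\sum_i s_i(x)},\qquad f=\sum_{x\in X}K(x).$$

The query is HIGH if $f>t$ and LOW if $f<t$. Its *margin* is $\gamma=|f-t|>0$.

For nonempty $P\subseteq X$, let $B_P$ be its smallest axis-parallel bounding box, and let $K_P^-$ and $K_P^+$ be the minimum and maximum of $K$ on $B_P$. The *oscillation* of $P$ is $K_P^+-K_P^-$, and its *gap* is $|P|$ times its oscillation. A partition $S$ of $X$ gives bounds

$$f_l(S)=\sum_{P\in S}|P|K_P^-\ \le\ f\ \le\ f_u(S)=\sum_{P\in S}|P|K_P^+ .$$

Refining $S$ can only tighten them. We call $S$ a *certificate* if $f_l(S)>t$ or $f_u(S)<t$. In particular, any partition with total gap below $\gamma$ is a certificate.

Conversely, let $S$ be a certificate. Give each part $P$ an *anchor* $c_P$: a point of $B_P$ farthest from $q$ if the query is HIGH, and the nearest point if it is LOW. Then $\sum_P\sum_{x\in P}|K(x)-K(c_P)|<\gamma$. For $x\in P$, put

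$$\Delta(x)=\sum_i|s_i(x)-s_i(c_P)|.$$

The differences inside this sum all have the same sign, so $|K(x)-K(c_P)|\ge K(x)(1-e^{-\Delta(x)})$. Every certificate therefore satisfies

$$\sum_{x\in X}K(x)\min\{1,\Delta(x)\}<2\gamma. \tag{1}$$

### 2.2 Trees and Traversals

An index $T$ is a binary tree whose leaves are the points of $X$. We write $h$ for its height and identify each node with the set of points below it. A *cut* is a partition of $X$ into nodes.

A *traversal* starts with the root and repeatedly *opens* a node of its current cut, replacing it by its children. It sees only the counts and boxes of the nodes it reaches, and it stops when its cut is a certificate. Its *cost* is the size of that cut. The traversal in tKDC is *best-first*: it always opens a node of largest gap. As in the analysis in [14], the grid cache and tolerance rule are off. We return to the tolerance rule in Section 3.6.

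We consider two families of trees.

**Cyclic Trees.** Fix $0<\alpha\le1/2$ and assume that no two points share a coordinate. The split axis cycles through $1,\dots,d$. A node with $m$ points is split midway between its $\lceil\alpha m\rceil$-th smallest and $\lceil\alpha m\rceil$-th largest coordinates on that axis, and a point on the split goes left. The value $\alpha=1/2$ gives median splits, and $\alpha=0.1$ gives the trimmed rule of [14]. Each child is nonempty and has at most $(1-\alpha)m+1$ points, so $h=O(\log n)$. Define

$$\kappa=\frac{d-1}{d-1+\log_2\frac1{1-\alpha}}.$$

For median splits, $\kappa=1-1/d$.

**Widest-Side Trees.** Each node is split at the midpoint of the longest side of its box. This is the fair split tree of Callahan and Kosaraju [6].

### 2.3 Competitive Classification

Let $\mathrm{OPT}_T$ be the size of the smallest certificate among the cuts of $T$. Let $\mathrm{OPT}\le\mathrm{OPT}_T$ be the size of the smallest among *all* partitions of $X$. The latter bounds from below the cost of every count-and-box index, even one built after seeing $q$ and $t$.

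**Problem 1 (Competitive Classification).** How large can the cost of best-first traversal be relative to $\mathrm{OPT}_T$ and $\mathrm{OPT}$? Can another traversal or another tree do better?

Fix a constant $c\ge4$. An input is *bounded* if $\gamma\ge n^{-c}$ and every point is within distance $n^c$ of $q$. **Except in Theorem 4(a), inputs are bounded, $d\ge2$, and implicit constants depend on $d$, $\alpha$ and $c$.** Lower bounds hold for infinitely many $n$, and "every traversal" includes randomized ones. A tilde hides powers of $\log n$.

## 3. COMPETITIVE ANALYSIS

**Overview.** We begin with a stopping lemma for the priority queue and apply it to three indices. We then change the traversal itself. Table 1 summarizes the results for cyclic trees.

| Query | Traversal | Ratio to $\mathrm{OPT}_T$ | Exponent for $d=2$, median | Exponent for $d=2$, $\alpha=0.1$ |
|---|---|---|---|---|
| HIGH | best-first | $\tilde\Theta(n^{\kappa})$ | 1/2 | 0.868 |
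| HIGH | best possible | $\tilde\Theta(n^{\kappa})$ | 1/2 | 0.868 |
| LOW | best-first | $\tilde\Theta(n^{\kappa})$ | 1/2 | 0.868 |
| LOW | best possible | $\tilde\Theta(n^{\kappa/(1+\kappa)})$ | 1/3 | 0.465 |

*Table 1: Worst-case ratios on cyclic trees. Decimal exponents are rounded.*

### 3.1 When the Queue Stops

**Lemma 1.** Suppose at most $N\ge1$ nodes are declared *coarse*, and the gaps of all remaining *fine* nodes, summed over all levels, total at most $\gamma/4$. Then best-first costs at most $3N$.

*Proof.* Let $\tau=\gamma/(4N)$. At most $2N$ nodes have gap at least $\tau$. Gaps do not increase down the tree, so best-first opens these nodes before any others. The resulting cut has at most $2N+1$ nodes, each of gap below $\tau$. Its total gap is below $\gamma$. □

Throughout, put

$$\zeta=\frac{\min\{1,\gamma\}}{16dn^2},\qquad \ell=\ln(1/\zeta)=O(\log n).$$

We sum gaps by charging the oscillation of an internal node $v$ to each pair $(x,v)$ with $x\in v$. There are at most $n^2$ such pairs, so terms of size at most $2d\zeta$ contribute at most $\gamma/8$ in total. We call these terms *negligible*.

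### 3.2 Cyclic Trees

**Theorem 1.**

(a) On a cyclic tree, best-first costs $O(n^\kappa\log^2n)\cdot\mathrm{OPT}$.

(b) There is a distribution over HIGH inputs whose cyclic trees have $\mathrm{OPT}_T=O(\log n)$ and on which every traversal has expected cost $\Omega(n^\kappa)$.

(c) There is a dataset such that, for every tree $T$ on it, some query and threshold have $\mathrm{OPT}\le n^{1/d}$ and $\mathrm{OPT}_T\ge n/d$.

By (a) and (c), median-split tKDC has the best worst-case ratio to $\mathrm{OPT}$ of any fixed tree and traversal, up to $O(\log^2n)$. By (b), every $\alpha<1/2$ is polynomially worse.

Say that a hyperplane $x_i=a$ *crosses* a node if the node has points strictly on both sides. The next lemma extends the classical bound for median trees [20]. We prove it in Appendix A.

**Lemma 2.** In the subtree of a node $v$ of a cyclic tree, an axis-parallel hyperplane crosses $O((|v|/m)^\kappa)$ nodes of size at least $m$, for every $m\ge1$.

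*Proof of Theorem 1(a).* Take a certificate of size $\mathrm{OPT}$ and set $\eta=1/(32dh)$. For each axis $i$, mark the following values of $s_i$:

- the multiples of $\eta$ in $[0,\ell+1]$;
- for each part $P$, the values $s_i(c_P)\pm\zeta(1+\eta)^j$, over integers $j\ge0$ with $\zeta(1+\eta)^j\le2$.

There are $O(\mathrm{OPT}\log^2n)$ marks, and each defines at most two hyperplanes. Declare a node coarse if one of these hyperplanes crosses it. By Lemma 2 there are $O(\mathrm{OPT}\cdot n^\kappa\log^2n)$ coarse nodes.

Let $v$ be fine. If $K_v^+\le\zeta$, its oscillation is negligible. Otherwise each interval $I_i=s_i(B_v)$ starts below $\ell$ and has no mark in its interior. The first family of marks gives $|I_i|\le\eta$. Combining this with the second family gives

$$|I_i|\le2\zeta+\eta\min\{1,\Delta(x)\}\qquad\text{for every }x\in v.$$

Also $K_v^+\le e^{d\eta}K(x)\le2K(x)$. The oscillation of $v$ is therefore at most

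$$K_v^+\sum_i|I_i|\le2d\zeta+2d\eta K(x)\min\{1,\Delta(x)\}.$$

Each point lies in at most $h$ internal nodes. By (1), the fine gaps total at most $\gamma/8+4d\eta h\gamma=\gamma/4$, and Lemma 1 applies. □

### 3.3 Widest-Side Trees and Random Axes

The obstacle in Theorem 1(c) uses queries aligned with the axes. For most choices of axes, a single tree is almost as good as a partition tailored to the query. Rotating the rescaled axes does not change the density.

**Theorem 2.**

(a) Fix an input and $0<\delta<1$. Draw a uniformly random orthonormal frame, and measure $\mathrm{OPT}$ with boxes aligned to it. With probability at least $1-\delta$, best-first on the widest-side tree costs

$$O\big(\delta^{-d}(\mathrm{OPT}+\log^dn)\log n\big),$$

whether the tree is built in that frame or in any other.

(b) There is a distribution over inputs, and a value $k=n^{\Omega(1)}$, such that in every frame the widest-side tree has $\mathrm{OPT}_T=O(k)$ and every traversal of it has expected cost $\Omega(k\log n)$.

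Write $D_v$ for the diameter of $B_v$. We use the following standard packing facts, proved in Appendix A.

**Lemma 3.** Consider a widest-side tree on a set of diameter $n^{O(1)}$.

(i) On any root-to-leaf path, the diameters that are at most $r$ sum to at most $2d^{3/2}r$.

(ii) For any point $z$ and $0<\eta\le1$, only $O(\eta^{-d}\log n)$ nodes have $D_v>\max\{\zeta,\eta\operatorname{dist}(z,B_v)\}$.

To prove Theorem 2(a), we compare both the traversal and $\mathrm{OPT}$ with a clustering problem that does not depend on the frame.

**A Clustering Problem.** Put $q=0$ and $R=\sqrt{2\ell}$. Let $X'$ be the set of data points of norm at most $2R$. Fix a $1/(2R)$-net $C_0$ of the ball of radius $2R$, with $0\in C_0$ and $|C_0|=O(\log^dn)$. For a set of centers $C$ and a subset $G\subseteq X'$, define

$$r_C(x)=\operatorname{dist}(x,C\cup C_0),\qquad \mu_x=|x|K(x),\qquad \Phi(C,G)=\sum_{x\in G}\mu_x\,r_C(x).$$

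The weight $\mu_x$ equals $|\nabla K(x)|$. For $x\in X'$ we have $r_C(x)\le|x|$ and $|x|\,r_C(x)\le1$.

**Lemma 4.** If $\Phi(C,X')\le A\gamma$ with $A\ge1$, then in every frame best-first on the widest-side tree costs $O(A^d(|C|+\log^dn)\log n)$.

*Proof.* Set $\eta=1/(96d^{3/2}A)$. Declare $v$ coarse if $D_v>\max\{\zeta,\eta\operatorname{dist}(C\cup C_0,B_v)\}$. Lemma 3(ii) gives the stated bound on the number of coarse nodes.

Let $v$ be fine. Since $K$ is 1-Lipschitz, its oscillation is negligible if $D_v\le\zeta$ or $K_v^+\le\zeta$. Otherwise $B_v$ meets the ball of radius $R$, so $D_v\le1/(2R)$ and $v\subseteq X'$. Moreover $D_v\le\eta r_C(x)$ for every $x\in v$.

For such $x$, every $y\in B_v$ has $|y|\le2|x|$ and $K(y)\le e^{|x|D_v}K(x)\le eK(x)$. Hence $|\nabla K|\le6\mu_x$ on $B_v$, and the oscillation is at most $6\mu_xD_v$. By Lemma 3(i), these charges total at most

$$12d^{3/2}\eta\,\Phi(C,X')\le\gamma/8.$$

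Lemma 1 applies. □

**Lemma 5.** Fix a frame and $0<\beta\le1$, and let $G=\{x\in X':\min_i|x_i|\ge\beta|x|\}$. There is a set $C\subseteq X'$ with $|C|\le2^d\,\mathrm{OPT}$ and $\Phi(C,G)\le8\gamma/\beta$.

*Proof.* We may assume $X'\ne\emptyset$. Let $C_1$ contain the anchors of a smallest certificate, with all possible changes of coordinate signs. For $x\in G$, let $z$ be the copy of its anchor in the orthant of $x$. Then

$$\Delta(x)=\tfrac12\sum_i|x_i-z_i|\,(|x_i|+|z_i|)\ge\tfrac\beta2|x|\,|x-z|.$$

Since $|x|\,r_{C_1}(x)\le1$, it follows that $\min\{1,\Delta(x)\}\ge\frac\beta2|x|\,r_{C_1}(x)$. Inequality (1) now gives $\Phi(C_1,G)\le4\gamma/\beta$. Moving each center to its nearest point of $X'$ at most doubles its distance to each point of $X'$. □

Lemma 5 ignores the points outside $G$, which could be the ones that are hard to cluster. Linear programming duality shows that this is unlikely in a random frame.

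*Proof of Theorem 2(a).* For a price $\lambda\ge0$, let

$$\mathrm{FL}_\lambda(G)=\min_{C\subseteq X'}\big(\lambda|C|+\Phi(C,G)\big).$$

This is metric facility location with demands $\mu_x$, facilities of price $\lambda$ at $X'$, and free facilities at $C_0$. The primal-dual theorem of Jain and Vazirani [18], in its version with demands, provides numbers $y_x\ge0$ such that

$$\mathrm{FL}_\lambda(X')\le3\sum_{x\in X'}y_x,\qquad \sum_{x\in X'}(y_x-\mu_x|x-z|)_+\le\operatorname{price}(z)\quad\text{for every facility }z.$$

Summing the second inequality over the facilities of an optimal solution for $G$ shows that $\sum_{x\in G}y_x\le\mathrm{FL}_\lambda(G)$ for every $G\subseteq X'$.

Set $\beta=\delta/(2d^{3/2})$ and $A=96/\beta$. If $\Phi(\emptyset,X')\le A\gamma$, Lemma 4 finishes the proof. Otherwise, by continuity, some $\lambda>0$ has $\mathrm{FL}_\lambda(X')=A\gamma$. An optimal solution $C$ then satisfies

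$$\Phi(C,X')\le A\gamma,\qquad |C|\le A\gamma/\lambda.$$

Fix $\lambda$, $C$ and the $y_x$ before drawing the frame.

A coordinate of a random unit vector has absolute value below $\beta$ with probability at most $\beta\sqrt d$. Each point is therefore missing from the set $G$ of Lemma 5 with probability at most $\delta/2$. By Markov's inequality, with probability at least $1-\delta$ the set $G$ carries at least half of $\sum y_x$. In that event,

$$\frac{A\gamma}6\le\mathrm{FL}_\lambda(G)\le2^d\lambda\,\mathrm{OPT}+\frac{A\gamma}{12}.$$

Hence $|C|\le12\cdot2^d\,\mathrm{OPT}$, and Lemma 4 gives the result. □

### 3.4 Splitting at Query Time

One can also keep the original axes and avoid randomness, at the price of a larger index that is not a single tree.

**Theorem 3.** From a range tree of size $O(n\log^{d-1}n)$, built without knowing $q$ or $t$, one can deterministically find a certificate of size $O((\mathrm{OPT}+\log^dn)\log n)$, using $O(\log^dn)$ time per part.

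*Proof.* First split $X$ into the orthants around $q$. Within an orthant, the map $s=(s_1,\dots,s_d)$ is monotone in each coordinate and sends boxes to boxes. Below each orthant, use the widest-side tree of the transformed points $s(x)$. Run best-first on the resulting tree, creating nodes only when they are reached. Every node is the intersection of $X$ with a box, so a range tree [4] returns its count and extreme coordinates in $O(\log^dn)$ time.

Now measure boxes and diameters in $s$-coordinates. Let $C$ contain the transformed anchors of a smallest certificate and the integer points of $[0,\ell]^d$. For a small constant $\eta$, declare $v$ coarse if $D_v>\max\{\zeta,\eta\operatorname{dist}(C,B_v)\}$, or if it lies above the orthants. By Lemma 3(ii) there are $O(|C|\log n)$ coarse nodes.

A fine node with $D_v\le\zeta$ or $K_v^+\le\zeta$ has negligible oscillation. The box of any other fine node meets $[0,\ell]^d$, so $D_v\le\eta\sqrt d\min\{1,\Delta(x)\}$ for all $x\in v$. Its oscillation is at most $K_v^+\sqrt d\,D_v\le2\sqrt d\,K(x)D_v$. By Lemma 3(i) and (1), these charges total $O(\eta\gamma)$. Lemma 1 applies once $\eta$ is small enough. □

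### 3.5 Probing for Outliers

Algorithm 1 makes one change to best-first. Having selected a node, it opens a whole path from that node to a point on a far face of its box.

```
Algorithm 1: Probing Traversal
S ← {root}
while S is not a certificate do
    z ← a node of S with largest gap                 ▷ Select
    i ← an axis on which s_i(B_z) is longest
    u ← z
    while u is not a leaf do                         ▷ Probe
        open u
        u ← a child whose box attains the maximum of s_i on B_z
return HIGH if f_l(S) > t, and LOW otherwise
```

In the setting of Lemma 1, at most $2N$ selections open all nodes of gap at least $\tau$, and the resulting cut refines the one in that proof. Probing therefore retains Theorem 1(a) up to a factor $O(h)$. On LOW queries it does better.

**Theorem 4.** Consider LOW queries.

(a) For every dimension, input and tree, Algorithm 1 costs at most $1+2h^{3/2}\sqrt{d\,n\,\mathrm{OPT}_T}$.

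(b) On a cyclic tree, it costs $O(n^{\kappa/(1+\kappa)}\log^2n)\cdot\mathrm{OPT}_T$.

(c) There is a distribution over inputs whose cyclic trees have $\mathrm{OPT}_T=O(\log n)$ and on which every traversal has expected cost $\Omega(n^{\kappa/(1+\kappa)})$.

(d) There is an input whose cyclic tree has $\mathrm{OPT}_T=O(\log n)$ and on which best-first costs $\Omega(n^\kappa)$.

*Proof of (a).* Let $S$ be a certifying cut of size $k=\mathrm{OPT}_T$. Let $S'$ be the algorithm's cut just before its last selection, and let $\tau>0$ be the largest gap in $S'$. Every previously selected node had gap at least $\tau$. Let $Z$ consist of the previously selected nodes that lie at or below $S$. Only $k-1$ nodes lie strictly above $S$, so the algorithm makes at most $|Z|+k$ selections in all.

Let $S''$ be the common refinement of $S$ and $S'$. It arises by refining fewer than $k$ nodes of $S'$, so $f_u(S')\le f_u(S'')+k\tau$. Since $f_u(S)<t\le f_u(S')$, we obtain

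$$\sum_{x\in X}\big(K^+_{S(x)}-K^+_{S''(x)}\big)<k\tau, \tag{2}$$

where $S(x)$ denotes the part of $S$ containing $x$. Every term is nonnegative.

Take $z\in Z$ with probe axis $i$, and let $\omega$ be the length of $s_i(B_z)$. By the choice of $i$,

$$\tau\le|z|K_z^+(1-e^{-d\omega})\le d\,|z|K_z^+(1-e^{-\omega}). \tag{3}$$

The function $s_i$ is convex and the box is tight, so the probe reaches a data point $x$ that maximizes $s_i$ on $B_z$. This point has $K(x)\le e^{-\omega}K_z^+$ and is a singleton of $S''$. By (3), its term in (2) is at least $\tau/(d|z|)$. Different probes reach different points, so

$$\sum_{z\in Z}\frac1{|z|}<dk. \tag{4}$$

On the other hand, $\sum_{z\in Z}|z|\le nh$. Cauchy–Schwarz gives $|Z|\le\sqrt{dknh}$. Each selection opens at most $h$ nodes and $k\le n$, which proves the bound. □

*Proof of (b).* We count $Z$ more carefully. For $z\in Z$, let $v$ be the node of $S$ containing it, and put

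$$y=\min s_i(B_z)-\min s_i(B_v),\qquad \omega'=\min\{1,\omega\}.$$

Then $K_v^+\ge e^yK_z^+$. There are two cases.

If $y\ge\omega'$, the points of $z$ together contribute at least $|z|K_z^+\omega'\ge\tau/d$ to (2). Each point lies in at most $h$ selected nodes, so at most $dkh$ nodes are of this kind.

If $y<\omega'$, the open interval $(y,y+\omega')$ contains a power of two in $[\omega'/2,1]$. Since $S'$ is not a certificate, $\tau\ge\gamma/n$, and (3) gives $\omega'\ge\gamma/(dn^2)$. Thus $z$ is crossed by one of $O(\log n)$ hyperplanes depending only on $v$, namely those on which some $s_i$ exceeds $\min s_i(B_v)$ by such a power of two. By Lemma 2, $O(k(n/m)^\kappa\log n)$ nodes of this kind have size at least $m$.

Finally, (4) shows that fewer than $dkm$ nodes of $Z$ have size below $m$. Taking $m=n^{\kappa/(1+\kappa)}$ gives $|Z|=O(k\,n^{\kappa/(1+\kappa)}\log n)$. Each selection opens $O(\log n)$ nodes. □

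### 3.6 The Tolerance Rule

tKDC may also stop when $f_u-f_l<\varepsilon t$. Count such partitions as certificates and redefine $\gamma=\max\{|f-t|,\varepsilon t\}$. A total gap below $\gamma$ still suffices to stop, and every certificate still satisfies (1). These are the only properties of certificates used in Theorems 1(a), 2(a) and 3. Those results therefore remain valid, and their margin assumption holds automatically when $\varepsilon t\ge n^{-c}$.

## 4. LOWER BOUNDS

We now test the guarantees against explicit inputs. We address three questions:

1. Can another traversal do better on cyclic trees? (§ 4.2)
2. Can another fixed tree beat median splits? (§ 4.3)
3. Is the logarithmic factor on widest-side trees necessary? (§ 4.4)

### 4.1 Setup

**Lemma 6.** Fix $q$ and $t$, and let $v_1,\dots,v_M$ be disjoint nodes in the tree of a dataset $X_0$. Suppose each dataset $X_j$, $1\le j\le M$, has the opposite answer to $X_0$, but has the same tree, counts and boxes except strictly below $v_j$. On a uniformly random $X_j$, every traversal opens at least $M/2$ of these nodes in expectation.

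*Proof.* A cut obtained without opening $v_j$ has the same bounds on $X_0$ and $X_j$, so it certifies neither. Fix the traversal's random bits. Its run on $X_0$ opens $v_1,\dots,v_M$ in some order, and its run on $X_j$ is identical until it opens $v_j$. Average over $j$. □

**A Skeleton.** We force the shape of the top $dJ$ levels of a cyclic tree. In each of $J$ rounds, the split on axis 1 sheds $\lceil\alpha m\rceil$ of a node's $m$ points to the left. We call these points *ballast*. The remaining points are split evenly on each of the axes $2,\dots,d$. The process ends with $M=2^{(d-1)J}$ *groups* of $g$ points each.

Choose the sizes from the bottom up. Above an even split, double the size. Above an axis-1 split, replace $m'$ by $m=\lceil m'/(1-\alpha)\rceil$, which satisfies $m-\lceil\alpha m\rceil=m'$ and $m\le2m'$. Then

$$n=\Theta\big(g\,(2^{d-1}/(1-\alpha))^J\big)=\Theta(gM^{1/\kappa}).$$

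On an axis $i\ge2$, give a point the coordinate $n^{-2}\sum_jb_j4^{-j}$. Here $b_j\in\{0,1\}$ is its intended side at the axis-$i$ split of round $j$, and is zero once the point has been shed. At that split, up to translation and scaling, the two halves lie in $[0,1/3)$ and $[1,4/3)$. The trimmed midpoint lies in $[1/2,5/6)$ and separates them.

On axis 1, fix a scale $\Lambda>0$ and place the ballast of round $j$ at $-4^{J-j+1}\Lambda$. Group points may have any first coordinates that are at least $-\Lambda$, provided that less than an $\alpha$ fraction of each group lies above $\Lambda$. In round $j$, put $\Lambda'=4^{J-j}\Lambda$. The lower order statistic is $-4\Lambda'$, and the upper one lies in $[-\Lambda',\Lambda']$. Their midpoint separates exactly that round's ballast.

Finally, number the points so that each group is in order of first coordinate, and move the $p$-th point by $p\xi(1,\dots,1)$ for a sufficiently small $\xi>0$. This makes all coordinates distinct and preserves the splits. Each group becomes a chain increasing in every coordinate, so its box depends only on its first and last points. We take $q=0$.

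### 4.2 Cyclic Trees

*Proof of Theorem 1(b).* Take $g=3$ and $\Lambda=n$. In $X_0$, each group has first coordinates $-\Lambda,-\Lambda/2,\Lambda$, so $f=o(1)$. In $X_j$, move the middle point of group $j$ to first coordinate $0$, so $f=1+o(1)$. Let $t=1/2$.

Opening the path to the moved point gives a certificate of size $O(\log n)$. By Lemma 6, every traversal has expected cost at least $M/2=\Omega(n^\kappa)$. □

For the two LOW constructions, take $\Lambda=n^{-4}$. Give each group point first coordinate either $0$ or $n$, and call points of the second kind *strays*. All other points are within $O(n^{-2})$ of the query. Up to additive errors $o(1)$:

- $f$ is $n$ minus the number of strays;
- $f_u(S)$ is $n$ minus the number of points in parts consisting entirely of strays;
- a node's gap is its size if it contains both strays and other points, and is zero otherwise.

*Proof of Theorem 4(c).* Take $g=\lceil2(M+1)/\alpha\rceil$ and $t=n-M-1/2$. In $X_0$, only the last point of each group is a stray, so the query is HIGH. In $X_j$, the last $M+1$ points of group $j$ are strays, so it is LOW.

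Every node below group $j$ is an interval of its chain. The nodes containing both its last non-stray and its first stray form a path from the root. Opening this path separates its $M+1$ strays from all other points, which gives a certificate of size $O(\log n)$. Since $n=\Theta(M^{1+1/\kappa})$, Lemma 6 gives the bound. □

*Proof of Theorem 4(d).* Take $g=\lceil2/\alpha\rceil$, one stray per group, and $t=n-1/2$. Opening the path to any stray gives a certificate.

Every node strictly above the groups has gap at least $2g-o(1)$, while each group has gap at most $g$. Best-first therefore exposes all $M$ groups before opening one. Until then $f_u=n-o(1)>t$. Its cost is at least $M=\Omega(n^\kappa)$. □

### 4.3 Arbitrary Trees

*Proof of Theorem 1(c).* Let $X=\sigma\{1,\dots,m\}^d$, where $n=m^d$ and $\sigma=1/(8dnm^2)$. For each axis $i$, consider the query $-e_i$ with threshold $f-\sigma/8$.

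The $m$ slices of constant $x_i$ have total gap at most $nd(m\sigma)^2/2=\sigma/16$. Hence $\mathrm{OPT}\le m$.

Suppose a part of some certificate contains two different values of $x_i$. A point $x$ with the smaller value has $\Delta(x)\ge\sigma$ and $K(x)\ge1/2$, contradicting (1). Every certificate for this query therefore refines the slices.

Take one certifying cut of $T$ for each axis. Their common refinement consists of singletons, and each of its nodes belongs to one of the $d$ cuts. Some cut thus has at least $n/d$ nodes. □

### 4.4 Widest-Side Trees

*Proof of Theorem 2(b).* We place all points on a ray from $q$, at distances in $[1,2]$. In every frame, the tree and its bounds are then those of the one-dimensional problem. On this interval the kernel decreases with slope between $1/4$ and $0.61$.

Let $k=2^J$ and $\sigma=1/(4k)$. For $j=1,\dots,k$, put $z_j=1+j/k$ and form a block consisting of:

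- single points at $z_j-\sigma3^{-a}$, for $a=0,\dots,J$;
- a single point at $z_j$;
- a pile of $48k3^J$ distinct points, just below $z_j$ and sufficiently close to it.

This is $X_0$. It has $n=\Theta(12^J)$ points.

Each block is a node of the tree, and successive splits remove its single points one at a time. Let $v_j$ be the node containing the pile after $J$ such splits. In $X_j$, move the pile of block $j$ toward the query by $\sigma3^{-J-1}$. This preserves the box of $v_j$ and increases $f$ by at least $1$. Set $t$ to the density of $X_0$ plus $1/2$.

Opening $v_j$ requires $J$ earlier openings inside its block. By Lemma 6, every traversal has expected cost at least $kJ/2=\Omega(k\log n)$.

For a small certificate on $X_j$, split block $j$ into its single points and its pile, and leave the other blocks whole. This cut has $k+J+2$ nodes. The lower bound loses less than $\sigma$ on each block, because $0.61\sum_a3^{-a}<1$ and the piles lose arbitrarily little. Hence $f_l>f-1/4>t$. □

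## 5. RELATED WORK

**Tree-Based Density Bounds.** Gray and Moore [15] developed k-d tree bounds for kernel densities. Lazaridis and Mehrotra [19] refined aggregate bounds progressively with a priority queue. The threshold rule, gap priority and trimmed split studied here are those of tKDC [14], and KARL [7] later tightened the bounds at each node. The analysis in [14] states an $O(n^{1-1/d})$ expected time for random queries, whereas in Theorem 1 that exponent is a worst-case ratio. Dual-tree analyses [9, 21] bound running time through expansion constants. To our knowledge, none of these works compares a traversal with the smallest certificate.

**Instance Optimality.** Comparing an algorithm with the shortest proof of its answer follows Demaine, López-Ortiz and Munro [10] and Fagin, Lotem and Naor [12]. Afshani, Barbay and Chan [1] obtain instance-optimal geometric algorithms. The closest numerical analogues are adaptive integration of univariate Lipschitz functions [2], where a logarithmic loss also appears, and near-best tree approximation [5]. In the latter, the error of each node is available to the algorithm. Here the relevant error is one-sided and hidden, and only the sum of the two errors is visible.

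**Geometric Tools.** Lemma 4 adapts the exponential grids of Har-Peled and Mazumdar [17] and the counting of heavy grid cells by Frahling and Sohler [13], both developed for clustering coresets. Our proof of Theorem 2 adds the converse step, which extracts a clustering from an arbitrary box certificate. Longest-side splits [11] and random orientations [22] are known to help k-d trees in other respects. Bazzani and Dasgupta [3] give recent bounds for nearest-neighbor search in k-d trees.

**Other Density Estimators.** Our lower bounds concern indices that expose counts and boxes, and they do not apply to density estimation in general. In fixed dimension, series expansions [16] evaluate Gaussian sums to inverse-polynomial error in polylogarithmic time per query by storing more information. Hashing [8] gives randomized approximations in high dimension.

## 6. CONCLUSION

On bounded inputs in fixed dimension, tKDC can be polynomially far from its smallest certificate. For HIGH queries the cause is the index, since no traversal of a cyclic tree improves the exponent. For LOW queries the order also matters, and probing attains the optimal exponent. Widest-side splits with random axes, or splits chosen at query time, bring best-first within a logarithmic factor of every box certificate, up to an additive polylogarithmic term.

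We have not optimized that term or the dependence on $d$, which is at least exponential in our bounds for Theorems 2 and 3. We have also not measured the proposed changes experimentally.

## 7. REFERENCES

[1] P. Afshani, J. Barbay, and T. M. Chan. Instance-optimal geometric algorithms. *J. ACM*, 64(1), 2017.

[2] I. Baran, E. D. Demaine, and D. A. Katz. Optimally adaptive integration of univariate Lipschitz functions. *Algorithmica*, 50(2), 2008.

[3] M. Bazzani and S. Dasgupta. Performance bounds for nearest neighbor search with k-d trees. arXiv:2605.11313, 2026.

[4] J. L. Bentley. Multidimensional divide-and-conquer. *Commun. ACM*, 23(4), 1980.

[5] P. Binev and R. DeVore. Fast computation in adaptive tree approximation. *Numer. Math.*, 97, 2004.

[6] P. B. Callahan and S. R. Kosaraju. A decomposition of multidimensional point sets with applications to k-nearest-neighbors and n-body potential fields. *J. ACM*, 42(1), 1995.

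[7] T. N. Chan, M. L. Yiu, and L. H. U. KARL: Fast kernel aggregation queries. In *ICDE*, 2019.

[8] M. Charikar, M. Kapralov, N. Nouri, and P. Siminelakis. Kernel density estimation through density constrained near neighbor search. In *FOCS*, 2020.

[9] R. R. Curtin, D. Lee, W. B. March, and P. Ram. Plug-and-play dual-tree algorithm runtime analysis. *JMLR*, 16, 2015.

[10] E. D. Demaine, A. López-Ortiz, and J. I. Munro. Adaptive set intersections, unions, and differences. In *SODA*, 2000.

[11] M. Dickerson, C. A. Duncan, and M. T. Goodrich. K-D trees are better when cut on the longest side. In *ESA*, 2000.

[12] R. Fagin, A. Lotem, and M. Naor. Optimal aggregation algorithms for middleware. *J. Comput. Syst. Sci.*, 66(4), 2003.

[13] G. Frahling and C. Sohler. Coresets in dynamic geometric data streams. In *STOC*, 2005.

[14] E. Gan and P. Bailis. Scalable kernel density classification via threshold-based pruning. In *SIGMOD*, 2017.

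[15] A. G. Gray and A. W. Moore. Nonparametric density estimation: Toward computational tractability. In *SDM*, 2003.

[16] L. Greengard and J. Strain. The fast Gauss transform. *SIAM J. Sci. Stat. Comput.*, 12(1), 1991.

[17] S. Har-Peled and S. Mazumdar. On coresets for k-means and k-median clustering. In *STOC*, 2004.

[18] K. Jain and V. V. Vazirani. Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation. *J. ACM*, 48(2), 2001.

[19] I. Lazaridis and S. Mehrotra. Progressive approximate aggregate queries with a multi-resolution tree structure. In *SIGMOD*, 2001.

[20] D. T. Lee and C. K. Wong. Worst-case analysis for region and partial region searches in multidimensional binary search trees and balanced quad trees. *Acta Informatica*, 9, 1977.

[21] P. Ram, D. Lee, W. B. March, and A. G. Gray. Linear-time algorithms for pairwise statistical problems. In *NIPS*, 2009.

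[22] S. Vempala. Randomly-oriented k-d trees adapt to intrinsic dimension. In *FSTTCS*, 2012.

## APPENDIX

## A. TREE GEOMETRY

*Proof of Lemma 2.* Give a node $u$ the potential $(|u|-1/\alpha)_+$. No split increases total potential. At a split parallel to the hyperplane, at most one child is crossed. That child has at most $(1-\alpha)|u|+1$ points, so its potential is at most $1-\alpha$ times its parent's.

Suppose first that $m\ge2/\alpha$, so that a node of size at least $m$ has potential at least $m/2$. Among any $d$ consecutive levels, one splits parallel to the hyperplane. At each relative depth in $[dj,d(j+1))$, the number of crossed nodes of size at least $m$ is therefore at most

$$\min\big\{2^{(d-1)(j+1)},\ 2(1-\alpha)^j|v|/m\big\}.$$

The first expression grows geometrically in $j$ and the second decays geometrically. They meet at a value $O((|v|/m)^\kappa)$, which thus bounds the sum over all depths.

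If $m<2/\alpha$, each additional crossed node lies in a subtree with fewer than $2/\alpha$ points. That subtree either hangs from a crossed node already counted or is rooted at $v$. This changes the bound by a constant factor. □

*Proof of Lemma 3.* Let $\lambda_v$ be the longest side of $B_v$, so that $\lambda_v\le D_v\le\sqrt d\,\lambda_v$. Along a path below $v$, each split shortens one side exceeding $\lambda_v/2$ to at most $\lambda_v/2$, until none remains. The longest side therefore halves within $d$ levels. Summing a geometric series gives (i).

For (ii), define the *cell* of $v$ as the intersection of the halfspaces chosen by its ancestors. Consider the last ancestor $u$ that splits a given axis. The cell of $v$ contains half of the corresponding side of $B_u$, so its length on that axis is at least $\lambda_u/2\ge\lambda_v/2$. If no ancestor splits the axis, the length is infinite.

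Fix $r$, and consider the nodes with $r<\lambda_v\le2r$ and $\operatorname{dist}(z,B_v)<D_v/\eta$. Each of their cells contains a cube of side $r/2$ within distance $O(r/\eta)$ of $z$. Incomparable nodes have cells with disjoint interiors, and any path contains at most $d$ of these nodes. Comparing volumes shows that there are $O(\eta^{-d})$ of them. Only $O(\log n)$ dyadic values of $r$ are needed to cover diameters between $\zeta$ and $n^{O(1)}$. □
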